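# Information Freshness in Long Tandem Queues with Packet Management: The Range of the Service Time Determines the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Status updates that are preprocessed at a source often reach the edge server over many hops, each with a small buffer. This paper determines how the age of information (AoI) grows with the number $n$ of hops when transmission times have a general distribution. A bufferless computation queue with Poisson arrivals is followed by $n$ identical non-preemptive queues. Each holds at most $K$ packets, serves them in order and discards only on overflow. Transmission times $S$ are non-constant and independent across packets and hops. Computation and transmission times have a finite exponential moment. Let $a<b\le\infty$ be the ends of the support of $S$, and put $\kappa=1+\lfloor (K-1)/(1-a/b)\rfloor$ and $\gamma=1/\max\{2,\kappa\}$. We prove that the throughput is $n^{-\gamma+o(1)}$ and the average AoI is $n\mathbb E[S]+n^{1-\gamma+o(1)}$, under blocking as well as packet replacement. The average peak AoI obeys the same formula when $\kappa\ge3$. The exponent thus depends on the distribution only through $a/b$. With even one waiting place, it approaches one as the range of the transmission time narrows.

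## I. Introduction

In edge computing, a measurement is processed at its source and then forwarded to a more powerful server. The queues along the way are kept short so that stale packets do not accumulate. A designer would like to know whether these queues should have a buffer at all, and whether it pays to make service times more regular. We answer both questions for long routes, at the level of growth exponents.

The AoI metric [2] is well understood for a single queue with packet management [3], [4], where regular service may help or hurt depending on the discipline [5]. For multihop networks, [6] establishes optimality properties of serving the freshest packet first. Exact formulas are known for lines of preemptive exponential servers [7] and for lossless exponential queues [8]. Non-preemptive queues that discard packets are harder. Short exponential tandems are treated in [9], and [10] gives a recursion for the peak AoI of any number of bufferless exponential servers. Reference [11] studies the throughput of long bufferless loss lines. To our knowledge, the literature does not determine the growth of the AoI beyond $n\mathbb E[S]$ for finite buffers and general service.

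Our starting point is the work of Zou, Ozel and Subramaniam [1], who analyze one computation queue followed by one exponential transmission queue. They compare transmission with and without a one-packet buffer. They also find numerically that less variable computation lowers the AoI of their non-preemptive schemes, and they call for further study of variability in tandems. We keep their computation queue and allow many transmission queues with general service. Our contributions are the following.

- We find the exponents of the throughput and of the penalty $\mathbb E[\Delta_n]-n\mathbb E[S]$ for every capacity and every non-constant service distribution with an exponential moment. They do not depend on which packet is discarded.
- We show that the exponent is governed by the smallest number $\kappa+1$ of packets that can cause an overflow. A narrow range of service times makes this number much larger than $K+1$.
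- It follows that less variable service can increase the AoI. With one waiting place, the penalty is $n^{1/2+o(1)}$ for exponential service of mean one, and $n^{5/6+o(1)}$ for uniform service on $[0.9,1.1]$. Without a buffer it is $n^{1/2+o(1)}$ in both cases.

A rate equation of the kind used for many-body reactions [12] suggests the answer. At packet rate $\theta$, groups of $\kappa+1$ packets meet at rate $\theta^{\kappa+1}$, which gives $\theta\approx n^{-1/\kappa}$ for $\kappa\ge2$. Pairwise meetings then add a wait of order $\theta$ per hop. The difficulty is that general service provides neither a product-form equilibrium nor the monotone coupling of exponential queues. We replace them by a Brownian comparison that tolerates discarding, and by tokens that move between packets.

## II. The Tandem Queue Model

Jobs arrive as a Poisson process of rate $\lambda$ at a bufferless computation server, with or without preemption. Computation times $P$ are i.i.d. Each completed job yields a packet stamped with the job's arrival time. The packet then crosses queues $1,\dots,n$. All service times in these queues are independent copies of a non-constant variable $S>0$. Both $P$ and $S$ have a finite exponential moment.

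Each queue is work conserving and non-preemptive. It holds at most $K\ge1$ packets, including the one in service. When an arrival finds $K$ packets, either the arrival or a waiting packet is discarded. The choice follows any time-invariant, possibly randomized rule based on the ages of the packets in that queue. The remaining packets are served in order of arrival, and a departure precedes a simultaneous arrival.

Discarding the arrival is called *blocking*. For $K=2$, discarding the waiting packet is the $2^*$ scheme of [1], [3].

The system regenerates when a job finds it empty, and we use its stationary version. Let $\theta_n$ be the delivery rate. The AoI $\Delta_n$ is the current time minus the latest delivered time stamp. The peak AoI $PAoI_n$ is its value just before a typical delivery.

### A. Main Result

Let $m=\mathbb E[S]$, and let $0\le a<b\le\infty$ be the infimum and supremum of the support of $S$. With $a/\infty=0$, define

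$$\kappa=1+\Big\lfloor\frac{K-1}{1-a/b}\Big\rfloor,\qquad \gamma=\frac1{\max\{2,\kappa\}}.\tag{1}$$

Equivalently, $\kappa$ is the smallest integer $\kappa\ge K$ with $(\kappa+1-K)b>\kappa a$.

**Theorem 1.** *Fix $K$, $\lambda$, the distributions of $P$ and $S$, and the discarding rule. As $n\to\infty$,*

$$\theta_n=n^{-\gamma+o(1)},\qquad \mathbb E[\Delta_n]=nm+n^{1-\gamma+o(1)}.$$

*If $\kappa\ge3$, then also $\mathbb E[PAoI_n]=nm+n^{1-\gamma+o(1)}$. If $\kappa\le2$, then $|\mathbb E[PAoI_n]-nm|\le n^{1/2+o(1)}$.*

In the proof we rescale time so that $\operatorname{Var}S=1$. The letters $c,C$ denote positive constants, and $\delta,\varepsilon$ denote small fixed exponents.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. As in [13], we write $U\prec V$ or $U=O_\prec(V)$ if $|U|\le n^\varepsilon V$ w.o.p. for every $\varepsilon>0$. Statements about all packets or intervals refer to those in $[-n^C,n^C]$, for an arbitrary fixed $C$. They are obtained by union bounds over polynomially many events.

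At any queue, the mean number of services longer than $y$ that meet an interval of length $L$ is at most $C(L+1)e^{-cy}$. The same holds for gaps between outputs of the computation server. Where these quantities are at most $y$, a packet spends at most $Ky$ in a queue, and every arrival is followed by a departure within time $y$.

Put $\Lambda=\log^2n$. Then w.o.p. all service times are at most $\Lambda$. Crossing $k$ queues takes time $O_\prec(k)$, and the gaps after $k$ queues are $O_\prec(k)$. Larger values of $y$ show that each moment of $\Delta_n$ is polynomially bounded. Moreover, packet counts in an interval exceed the Poisson arrival count by at most $Kn+1$. Hence exceptional events contribute negligibly to all expectations below.

### B. Equivalent Queue for All Discarding Rules

Service times may be drawn when service begins. The discarding rule then affects neither queue lengths nor departure epochs. We may therefore study departure epochs under blocking.

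Alternatively, for any one rule, we may give packet $i$ an independent service time $S_i(l)$ for every queue $l$, used or not. *Stage $l$* is the output of queue $l$, and stage $0$ is the output of the computation server. The *past at stage $l$* consists of the input and all randomness of queues $1,\dots,l$.

A packet present at stage $l$ leaves queue $l$ at time

$$T_i(l)=\max\{T_i(l-1)-J_i(l),\ T_{i^-}(l)\}+S_i(l),\tag{2}$$

where $i^-$ is its predecessor at stage $l$. For packets, $J_i(l)=0$. We allow *jumps* $J_i(l)\ge0$ because the tokens of Section V-B also satisfy (2). The word *particle* covers both cases.

The *position* of a particle is $X_i(l)=T_i(l)-lm$. The *span* of a group is its largest position minus its smallest. Let $W_i(l)=\sum_{t\le l}(S_i(t)-m)$, interpolated linearly.

### C. Routes

We adapt the last-passage representation of tandem queues [14] to allow discarding. A *route* from stage $j$ to $(i,l)$ consists of particles $i_1<\dots<i_p=i$ present at stage $j$ and real numbers $j=t_0\le\dots\le t_p=l$. Define

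$$\text{gain}=\sum_{q=1}^p\big(W_{i_q}(t_q)-W_{i_q}(t_{q-1})\big),\qquad \text{value}=X_{i_1}(j)+\text{gain}.$$

The route is *admissible* if each $i_q$ is present at stage $\lfloor t_q\rfloor$. Its *jump total* is the sum of $J_{i_q}(t)$ over all $q$ and all integers $t\in(t_{q-1},t_q]$. Positions are ordered and waiting only increases them. Thus every admissible route satisfies, w.o.p.,

$$X_i(l)\ge\text{value}-O(p\Lambda)-\text{jump total}.\tag{3}$$

Now trace (2) backwards from $(i,l)$, switching to the predecessor whenever the current particle has waited. This *traced route* is admissible and satisfies

$$X_i(l)\le\text{value}+p\Lambda.\tag{4}$$

If the tracing is stopped early, (4) holds with $X_{i_1}(j)$ replaced by the position at which it stops. Finally, an increment of $W_i$ over length $t$ is $O_\prec(1+\sqrt t)$. By the Cauchy–Schwarz inequality, simultaneously for all routes,

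$$\text{gain}\prec\sqrt{p(l-j)}+p.\tag{5}$$

For a finite group $G$ of particles at stage $j$, let $\Phi^G_i(l)$ be the largest value of a route in $G$ to $(i,l)$, admissible or not.

## III. Overflow in a Finite Group of Packets

**Lemma 1.** *Let finitely many packets cross lossless queues with fixed service times. Decrease their initial gaps, and let the first packet suffer arbitrary extra waits. Then no later gap increases. A packet that found $K$ packets of the group in a queue still does so.*

*Proof.* At one queue, let $g_i$ be the arrival gaps and $y_i$ the sojourn times. For $i\ge2$, the sojourn time is $y_i=S_i+(y_{i-1}-g_i)^+$ and the departure gap is $S_i+(g_i-y_{i-1})^+$. By induction, smaller $g_i$ and larger $y_1$ give larger sojourn times and smaller departure gaps. Packet $i$ finds $K$ packets exactly when $y_{i-K}>g_{i-K+1}+\dots+g_i$. ∎

Replacing the walks $W_i$ in $\Phi^G$ by independent standard Brownian motions gives the *Brownian system* $Y_1(t)\le\dots\le Y_M(t)$. Appendix A derives the following properties from known results.

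**Lemma 2.**

*(a) If one initial configuration is contained in another, the configurations at time $t$ can be coupled so that this inclusion persists.*

*(b) For any initial configuration, $Y(t)$ can be realized so that*

$$Y_{i+1}(t)-Y_i(t)\ge\frac{\sqrt t\,\xi_i}{2\|H\|}\quad\text{for all }i.$$

*Here the $\xi_i$ are i.i.d. unit exponential variables, and $H$ is a random matrix with $\Pr[\|H\|>C\sqrt M+y]\le Ce^{-cy^2}$.*

*(c) For fixed $M$, initial span at most $1$ and $\eta\le1$, the span at time $1$ is at most $\eta$ with probability at least $c\eta^{M-1}$.*

We also use the Komlós–Major–Tusnády (KMT) theorem [15], which was applied to last-passage times in [16]. It couples $W_i$ with a Brownian motion $B_i$ so that, for $s\ge2$,

$$\Pr\Big[\max_{t\le s}|W_i(t)-B_i(t)|>C\log s+y\Big]\le Ce^{-cy}.$$

**Lemma 3.** *Let $G$ be a group of at most $M$ particles, determined by the past at stage $j$. Let $M,s\ge3$ and $d\ge1$. Given this past, the probability that $\kappa+1$ of the values $\Phi_i^G(j+s)$ lie within distance $d$ of each other is at most $(M\log s)^C(d/\sqrt s)^\kappa$.*

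*Proof.* Outside an event of probability $s^{-\kappa}$, both $\|H\|$ and the KMT error in every $\Phi_i^G$ are at most $CM\log(Ms)$. By Lemma 2(b), some $\kappa$ consecutive $\xi_i$ must then each be at most $(M\log s)^Cd/\sqrt s$. A union bound completes the proof. ∎

**Lemma 4.** *Under blocking, suppose that $\kappa+1$ consecutive packets have span at most $r$ at some stage. Given the past, one of them is lost within the next $3r^2$ queues with probability at least $r^{2-1/\gamma-o(1)}$ as $r\to\infty$.*

*Proof.* Until one of these packets is lost, the other packets affect them only by delaying the first one. By Lemma 1, it suffices to run the group alone through lossless queues and show that some packet finds $K$ others. We do so in three steps.

First let $d=\log^2r$. By (3), (4), KMT and Lemma 2(c), the span after $t\in[r^2,2r^2]$ queues is at most $d$ with probability at least $r^{-\kappa}$. The mean number of such $t$ is therefore at least $cr^{2-\kappa}$. By Lemma 3, from any starting configuration, the mean number of $t\le2r^2$ with span at most $d$ is at most

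$$(\log r)^C\sum_{1\le t\le2r^2}t^{-\kappa/2}=r^{1/\gamma-\kappa+o(1)}.$$

By the strong Markov property, the span falls to $d$ within $2r^2$ queues with probability at least $r^{2-1/\gamma-o(1)}$.

Second, by the same approximation and Lemma 2(c), a span $d'$ above some constant $d_0$ is halved in $\lceil d'^2\rceil$ queues with probability at least $c$. Reducing the span from $d$ to $d_0$ thus takes $O(d^2)$ queues and costs a factor $c^{O(\log d)}=r^{-o(1)}$.

Third, (1) lets us choose $a<a'<b'<b$ with $(\kappa+1-K)b'>\kappa a'$. For $\lceil d_0/(b'-a')\rceil$ queues, require service longer than $b'$ for the first packet and shorter than $a'$ for the others. Unrolling (2) shows that the span is then at most $\kappa a'$. At the next queue, require all services to exceed $b'$. Packet $\kappa+1$ then arrives before packet $\kappa+1-K$ leaves, so it finds $K$ packets. These requirements have a fixed positive probability. ∎

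## IV. Sparse Traffic with Discarding

Call $(j,v,s)$ *regular* if, for a fixed $\delta>0$, the following conditions hold.

1. We have $v\le n^{-\delta}$ and $v^{-2}\le s\le n$.
2. At stage $j$, every interval of length $vs$ contains $O_\prec(v^2s)$ particles.
3. Every route with $p$ particles within stages $[j,j+s]$ has jump total $O_\prec(p+n^{-\delta}vs)$.

Stages beyond $n$ are ignored throughout.

**Lemma 5.** *Let $(j,v,s)$ be regular, and let particle $i$ be present at stage $l\in[j,j+s]$. Then $X_i(l)-X_i(j)\prec vs$. The traced route to $(i,l)$ starts within distance $O_\prec(vs)$ of $X_i(j)$.*

*Proof.* The route using only particle $i$ gives $X_i(l)\ge X_i(j)-O_\prec(vs)$.

Suppose the tracing reaches a particle that was a distance $w\ge vs$ ahead of $i$ at stage $j$. It has then used $O_\prec(vw)$ particles. By (5), its gain is $O_\prec(\sqrt{vws}+vw)$.

Every particle moves by $O_\prec(n)$, so successive particles on the route start within $O_\prec(n)$ of each other. If the tracing went beyond distance $n^2$, we could stop it with $w\in[n^2,2n^2]$. Then (4) would give $X_i(l)<X_i(j)-w/2$, contradicting the lower bound.

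The tracing therefore reaches stage $j$. If it ends at distance $w\ge vs$, then (4) and the lower bound give $w\prec\sqrt{vws}+vw+vs$. Hence $w\prec vs$. The upper bound on $X_i(l)$ now follows from (4) and (5). ∎

The next lemma shows that discarding cannot concentrate the remaining particles.

**Lemma 6.** *Let $(j,v,s)$ be regular, $t\in[s/2,s]$ and $\varepsilon<\delta/20$. Let $I$ be a fixed interval of length $n^\varepsilon vs$. There is a Brownian system without discarding, whose initial configuration is determined by the past at stage $j$, such that w.o.p.:*

- *it has at most $n^{2\varepsilon}v^2s$ particles;*
- *the particles in $I$ at stage $j+t$ can be matched to distinct points of $Y(t)$, with errors at most $n^{-\delta/3}vs$.*

*Proof.* Let $G$ be the particles at stage $j$ in the interval concentric with $I$ and three times as long. W.o.p. $|G|\le M:=n^{2\varepsilon}v^2s$. By Lemma 5, $G$ contains the traced route of every particle that ends in $I$. By (3) and (4), the final position of such a particle is the largest value of an admissible route in $G$, up to $O_\prec(M+n^{-\delta}vs)$.

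Divide the stages into blocks of length $\ell=\lceil n^\delta\rceil$. Apply KMT independently to each particle on each block, and concatenate the Brownian pieces. The errors over complete blocks are independent and centered. The error in an increment of length $t'$ is therefore $O_\prec(1+\sqrt{t'/\ell})$. Replacing the walks by these Brownian motions changes every route value by $O_\prec(M+\sqrt{Ms/\ell})$.

Next, postpone each loss to the end of its block. This enlarges the set of admissible routes. Any new route becomes admissible for the true losses when each switching time $t_q$, $q<p$, is replaced by $\max\{j,t_q-\ell\}$. This changes its value by $O_\prec(M\sqrt\ell)$. The three errors sum to at most $n^{-\delta/3}vs$ w.o.p.

The resulting maxima evolve as a Brownian system within each block, with some particles removed at block ends. The removals are independent of the Brownian pieces of later blocks. Applying Lemma 2(a) block by block embeds this configuration in a Brownian system started from $G$ without removals. ∎

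**Lemma 7.** *Let $j\le k/2$ and $n^\delta k^{-1/2}\le v\le n^{-\delta}$. Suppose that intervals of length $vk$ contain $O_\prec(v^2k)$ particles at stage $j$. Suppose also that, for each $t\le k-j$, routes within $[k-t,k]$ have jump total $O_\prec(p+n^{-\delta}vt)$. Then intervals of length $1/v$ contain $O_\prec(1)$ particles at stage $k$.*

*Proof.* In Lemma 6, the Brownian gaps are w.o.p. at least $\xi_i/(n^{2\varepsilon}v)$, by Lemma 2(b). Any $q\ge n^\varepsilon$ consecutive $\xi_i$ sum to at least $q/2$ w.o.p. Since $\varepsilon$ is arbitrary, intervals of length $vs'$ at the final stage of Lemma 6 contain $O_\prec(v^2s')$ particles whenever $s'\ge\max\{v^{-2},n^{-\delta/3}s\}$.

Put $t_0=k-j$ and $t_{q+1}=\lceil n^{-\delta/3}t_q\rceil$. Replace the first term below $v^{-2}$ by zero, and stop there. Apply the preceding statement from stage $k-t_q$ to stage $k-t_{q+1}$, with $s=t_q$ and $s'=\max\{t_{q+1},v^{-2}\}$. There are $O(1/\delta)$ steps, and the last gives the claim. ∎

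## V. Computation Queue Followed by $n$ Queues with Blocking

### A. Upper Bound on the Throughput

**Lemma 8.** *For every $\delta>0$ and $n^\delta\le k\le n$, intervals of length $k^\gamma$ contain $O_\prec(1)$ packets at stage $k$. In particular, $\theta_n\le n^{-\gamma+o(1)}$.*

*Proof.* For $0\le\alpha\le\gamma$, consider two statements, each made for all $\delta>0$ and $k\in[n^\delta,n]$.

- $\mathcal C(\alpha)$: intervals of length $k^{1-\alpha}$ contain $O_\prec(k^{1-2\alpha})$ packets at stage $k$.
- $\mathcal D(\alpha)$: positions change by $O_\prec(k^{1-\alpha})$ during stages $[k,2k]$.

Statement $\mathcal D(0)$ was noted in Section II. For $\alpha>0$, Lemma 5 shows that $\mathcal C(\alpha)$ implies $\mathcal D(\alpha)$. We claim that $\mathcal D(\alpha)$ implies $\mathcal C((\alpha+\gamma)/2)$.

Fix an interval of length $k^{1-\alpha}$ at stage $k$. W.o.p. its packets come from the concentric interval of length $L=n^\varepsilon k^{1-\alpha}$ at stage $\lceil k/2\rceil$. The survivors from this larger interval keep a span of at most $3L$ until stage $k$.

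Put $r=\lceil k^{\gamma-\varepsilon}\rceil$, and divide these stages into periods of length $3r^2$. Suppose a period starts with $Z\ge12(\kappa+1)L/r$ survivors of span at most $3L$. Split them into disjoint groups of $\kappa+1$ consecutive packets. At least $Z/(4\kappa+4)$ groups have span at most $r$. By Lemma 4, the conditional mean of $Z$ falls by a fraction of at least $r^{2-1/\gamma-o(1)}$ during the period.

There are at least $ck/r^2$ periods. Hence the probability that $Z$ stays above the threshold while the span stays at most $3L$ is at most

$$n^C\exp\big(-kr^{-1/\gamma-o(1)}\big)=n^C\exp\big(-k^{\varepsilon/\gamma-o(1)}\big).$$

The original interval thus contains $O_\prec(k^{1-\alpha-\gamma})$ packets, which proves the claim.

Iteration brings $\alpha$ arbitrarily close to $\gamma$, so $\mathcal C(\gamma)$ holds. For $\gamma=1/2$ this is the assertion. Otherwise, apply Lemma 7 with $j=\lfloor k/2\rfloor$ and $v=k^{-\gamma}$. ∎

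### B. Tokens

To bound the throughput from below, we follow a sparse set of tokens that are lost only through congestion among themselves.

Fix $\delta\in(0,\gamma/4)$ and $k_0=\lceil n^\delta\rceil$. Place tokens on distinct packets at stage $k_0$, independently of later service times. Before each subsequent queue, divide the packets into *trains*, which are maximal runs with gaps at most $K\Lambda$. In each finite train, move the tokens to the foremost packets while preserving their order.

A move to the preceding packet is a *hop*. Let $J_i(l)$ be the total length of the hops of token $i$ just before queue $l$. The token then travels with its packet, and is lost if that packet is blocked.

The carrier is chosen before the service times of queue $l$ are revealed. The service times of the tokens are therefore i.i.d. We extend them by fresh variables after a loss. W.o.p. the first packet of each train finds the queue empty, so tokens wait only for tokens. Hence the tokens satisfy (2).

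**Lemma 9.** *The jumps of a token over queues $j+1,\dots,j'$ sum to*

$$O_\prec\Big(1+\sum_{l=j+1}^{j'}l^{-2\gamma}\Big).\tag{6}$$

*W.o.p., a token lost at queue $l$ belongs to a group of $\kappa+1$ tokens whose span at stage $l-1$ is $O_\prec(1)$.*

*Proof.* Consider the $s=\lceil l^{2\gamma}\rceil$ queues after a stage $l\ge k_0$. By Lemmas 8 and 5, packets move by $O_\prec(\sqrt s)$ during this period.

Suppose a token makes $p=\lceil n^\varepsilon\rceil$ hops, where $\varepsilon$ is so small that $pK\Lambda\le\sqrt s$. Up to its $p$th hop, its position has fallen by at most $O_\prec(\sqrt s)$. Its $p$ new carriers are distinct and lie ahead of its original carrier. At stage $l$ they were therefore in an interval of length $O_\prec(\sqrt s)$. This contradicts Lemma 8. Thus a token makes $O_\prec(1)$ hops per period, and summing over periods gives (6).

Now suppose the first overflow of a busy period occurs at its $N$th arrival. Then $N\ge K+1$. Arrivals come from the preceding server, so they are at least $a$ apart. Packet $N-K$ has not yet left, and hence $(N-1)a<(N-K)b$. By (1), $N\ge\kappa+1$.

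A lost token thus has at least $\kappa$ earlier arrivals in its busy period, and all of them carry tokens. Successive arrivals in a busy period are at most $K\Lambda$ apart. By (6), undoing the jumps before queue $l$ changes the span by $O_\prec(1)$. ∎

As a first application, put a single token on the last packet that leaves queue $k_0$ before time $t$. W.o.p. it never waits and is never lost. By (6), it is delivered at time $t+nm+O_\prec(k_0+\sqrt n+n^{1-2\gamma})$. Since $t$ is arbitrary,

$$\text{all gaps between deliveries are }O_\prec(n^{1-\gamma}).\tag{7}$$

### C. Lower Bound on the Throughput

If $\kappa\le2$, then (7) already gives $\theta_n\ge n^{-1/2-o(1)}$. Let $\kappa\ge3$, so that $\gamma=1/\kappa\le1/3$.

Put $u=n^{-\gamma-\delta}$, and take a uniformly shifted lattice of spacing $1/u$. At stage $k_0$, give a token to each packet that is the first after some lattice point. An interval of length $L$ contains at most $uL+2$ tokens. Packet gaps at this stage are $O_\prec(k_0)$, so the token rate is $(1-o(1))u$. We show that the fraction of tokens lost is $o(1)$.

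W.o.p. none is lost up to stage $n^{\gamma/2}$. Indeed, the tokens start about $1/u$ apart and have moved by only $O_\prec(n^{\gamma/2})$.

Consider losses at queues in $(k,2k]$, where $k\ge n^{\gamma/2}$, and put

$$v=\max\{u,\ k^{-5\gamma/4}\}.$$

This value exceeds both $k^{-1/2}$ and $k^{-2\gamma}$ by a fixed power of $n$. It is smaller than $k^{-\gamma}$ by such a power. By (6), Lemma 7 applies from stage $k_0$, with a smaller exponent in place of $\delta$. Thus intervals of length $1/v$ contain $O_\prec(1)$ tokens at every stage in $[k/4,2k]$.

For small $\varepsilon$, set

$$M=\lceil n^\varepsilon\rceil,\qquad h=\lfloor(vM^3)^{-2}\rfloor,\qquad h'=\lceil k^{2\gamma}\rceil,\qquad w=M\sqrt h.$$

Then $h\ge2h'$ and $Mh=o(k)$. Lemma 5 applies to the tokens with parameters $(h^{-1/2},h)$ and $(h'^{-1/2},h')$. In particular, w.o.p. a token moves by at most $w$ in $h$ queues.

*1) Reduction to primary losses.* Locate a loss at queue $l$ by the token's position at stage $l-1$. Call it *primary* if no token is lost within distance $6w$ of it at queues $l-h,\dots,l-1$.

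From a loss that is not primary, step back to such an earlier loss, and repeat. If $M$ steps were possible, then $M+1$ distinct tokens would lie in an interval of length $O(Mw)<1/v$ at stage $l-1-Mh$. This is excluded w.o.p. Every loss is therefore charged to a primary loss at most $Mh$ queues earlier and at most $6Mw$ away. The same count, made at the stage preceding the primary loss, shows that it is charged at most $M$ times.

*2) Probability of a primary loss.* Suppose token $i$ suffers a primary loss at queue $l$. Consider the $\kappa+1$ tokens given by Lemma 9. Put $j=l-1-h$ and $j'=l-1-h'$, and let $G$ be the tokens within $4w$ of token $i$ at stage $j$.

By Lemma 5, $G$ contains these $\kappa+1$ tokens and their traced routes. No member of $G$ is lost before queue $l$, so all routes in $G$ are admissible. By (3), (4) and (6), the positions of the $\kappa+1$ tokens at stage $j'$ agree with $\Phi^G(j')$ up to

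$$O_\prec(1+hk^{-2\gamma})=O_\prec(k^{\gamma/2}).$$

By Lemma 5, their span at stage $j'$ is $O_\prec(\sqrt{h'})$. Thus $\kappa+1$ values of $\Phi^G(j')$ lie within $M\sqrt{h'}$ of each other.

Repeat the argument from stage $j'$, with the group $G'$ of tokens within $4M\sqrt{h'}$ of token $i$. The error is now $O_\prec(1)$. Thus $\kappa+1$ values of $\Phi^{G'}(l-1)$ lie within $M$ of each other.

Both groups have at most $M$ members w.o.p. Apply Lemma 3 given the past at stage $j'$, and then given the past at stage $j$. The two events have joint probability at most

$$M^C\Big(\frac{\sqrt{h'}}{\sqrt{h-h'}}\Big)^\kappa\Big(\frac1{\sqrt{h'}}\Big)^\kappa\le M^{C'}v^\kappa,$$

where $C$ and $C'$ do not depend on $\varepsilon$.

*3) Summation.* Sum over queues and over dyadic $k\in[n^{\gamma/2},n]$. The fraction of tokens lost is at most

$$M^C\sum_k k\big(u^\kappa+k^{-5/4}\big)+o(1)\le M^{C'}\big(n^{-\kappa\delta}+n^{-\gamma/8}\big)+o(1).$$

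This tends to zero for small $\varepsilon$. Distinct surviving tokens occupy distinct packets, so $\theta_n\ge(1-o(1))u$. Since $\delta$ is arbitrarily small, Lemma 8 gives $\theta_n=n^{-\gamma+o(1)}$.

## VI. Computation Queue Followed by $n$ Queues with Any Discarding Rule

Lemma 8, (7) and the throughput formula concern departure epochs, so they hold for every rule. The proof of Lemma 5 uses only (2) and union bounds, so it also holds for every rule.

Apply Lemma 5 on dyadic ranges of stages, and use the bound of Section II for the first $n^\delta$ queues. Every delivered packet has system time

$$nm+O_\prec(n^{1-\gamma}).\tag{8}$$

Together with (7), this shows that both $|\mathbb E[\Delta_n]-nm|$ and $|\mathbb E[PAoI_n]-nm|$ are at most $n^{1-\gamma+o(1)}$. It remains to prove the lower bounds.

### A. Average AoI

Let $f$ be the first delivery time of a packet with a positive time stamp. We have $f>y$ exactly when $\Delta_n(y)\ge y$. By stationarity, $\mathbb E[\Delta_n]=\mathbb E[f]$.

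*1) The case $\kappa\ge3$.* The set of delivered packets depends on the service times. We therefore need a bound that holds for all sets at once. Its proof is in Appendix B.

**Lemma 10.** *Let $n^\varepsilon\le q\le n^{1-\varepsilon}$. W.o.p., whenever $2q$ delivered packets leave the computation server at or after time $t$, the last of them is delivered after time $t+nm+c\sqrt{qn}$.*

Take $q=\lceil n^{1-2\gamma-6\varepsilon}\rceil$ and $L=4q/\theta_n$. The throughput bound gives $L=o(\sqrt{qn})$.

Let $Z$ count the delivered packets that leave the computation server during $[-L,0]$. Then $\mathbb E[Z]=4q$. By (8) and Lemma 8, $Z\prec n^{1-2\gamma}$. It follows that $\Pr[Z\ge2q]\ge n^{-7\varepsilon}$.

On this event, Lemma 10 and order preservation give $f\ge nm+cn^{1-\gamma-3\varepsilon}$. In any case $f\ge nm-n^{1/2+\varepsilon}$ w.o.p., because a delivered packet must complete its own $n$ services. Hence

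$$\mathbb E[\Delta_n]-nm\ge cn^{1-\gamma-10\varepsilon}-2n^{1/2+\varepsilon}.$$

Since $1-\gamma\ge2/3$ and $\varepsilon$ is arbitrary, the lower bound follows.

*2) The case $\kappa\le2$.* Construct the system with the same departure epochs as the blocking system. Put a single token on the last departure from queue $k_0$ before time zero.

The corresponding packet has a negative time stamp, and hops only lead to older packets. W.o.p. the token always finds an empty queue, so its packet is never replaced. Thus $f$ is at least the time of the delivery that follows the token's delivery.

The token's service times are i.i.d. with mean $m$. By (6), its jumps sum to $O_\prec(1)$. Its mean delivery time is therefore at least $nm-n^{2\delta}$, and its final position is $O_\prec(\sqrt n)$.

By Lemma 8, $(\lfloor n/2\rfloor,n^{-1/2},n)$ is regular for the packets, with exponent $1/2$. Apply Lemma 6 at stage $n$, with $I$ centered at zero. The Brownian system has at most $n^{2\varepsilon}$ particles, and the matching error is at most $n^{1/3}$. By Lemma 2(b), all its gaps exceed $cn^{1/2-5\varepsilon}$ with probability tending to one.

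The gap after the token is thus at least $n^{1/2-6\varepsilon}$ with probability at least $1/2$. Consequently,

$$\mathbb E[\Delta_n]-nm\ge\tfrac12n^{1/2-6\varepsilon}-2n^{2\delta}.$$

Since $\delta<1/8$, this is the required bound.

### B. Average Peak AoI

Let $\kappa\ge3$, and take $q$ and $L$ as above. The average peak AoI is $1/\theta_n$ plus the mean system time of a delivered packet.

At stage $0$, a typical delivered packet is at mean distance $(2q-1)/\theta_n$ from its $(2q-1)$th delivered predecessor. This distance is at most $L$ with probability at least $1/2$. In that case, Lemma 10 gives a system time of at least $nm+cn^{1-\gamma-3\varepsilon}$. Otherwise the system time is at least $nm-n^{1/2+\varepsilon}$ w.o.p. This completes the proof of Theorem 1. ∎

## VII. Numerical Results

The table lists the penalty exponent $1-\gamma$ for several distributions of mean one. The entries are evaluated from (1), not simulated.

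| Transmission time | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|
| Gamma, any shape | 1/2 | 1/2 | 2/3 |
| Uniform on $[0.5,1.5]$ | 1/2 | 1/2 | 3/4 |
| Uniform on $[0.75,1.25]$ | 1/2 | 2/3 | 5/6 |
| Uniform on $[0.9,1.1]$ | 1/2 | 5/6 | 11/12 |
| Uniform on $[0.95,1.05]$ | 1/2 | 10/11 | 21/22 |

The uniform distributions decrease in convex order down the table. For $K=2$ and $K=3$, their average AoI nevertheless increases down the table for all large $n$. Constant service is a singular case. No packet then waits after the first transmission queue, so the penalty stays bounded.

For the one-packet buffer of [1], the threshold is $b=2a$. If $b>2a$, the buffer leaves the exponent at its bufferless value $1/2$. If $b\le2a$, it raises the exponent to at least $2/3$.

The computation time affects the exponent only through its effect on $S$. For example, let $S=g(\mathbb E[P])+V$, where $g$ is a decreasing function as in [1]. Let the jitter $V$ have support with endpoints $0$ and $w_0$. Then

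$$\kappa=K+\Big\lfloor\frac{(K-1)\,g(\mathbb E[P])}{w_0}\Big\rfloor.$$

For $K\ge2$, more computation lowers the penalty exponent in steps, in addition to lowering $n\mathbb E[S]$.

## VIII. Conclusions

We have determined the throughput and average AoI exponents for long lines of identical non-preemptive finite queues with general light-tailed service. They depend only on the capacity and on the ratio of the extreme service times. Nearly constant service makes overflows rare, so more packets survive and delay one another.

The results are asymptotic for a fixed distribution and do not identify constants or logarithmic factors. For $\kappa\le2$, we have only bounded the peak AoI penalty. Heavy-tailed service and non-identical hops remain open.

## Appendix

### A. Proof of Lemma 2

By (3), (4) and Donsker's theorem, the Brownian system is the diffusive limit of finitely many packets in lossless queues [14].

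(a) Take exponential queues, each driven by a Poisson clock that releases a packet whenever the queue is nonempty, as in [17]. With common clocks, nested arrival sets give ordered queue lengths and hence nested departure sets. Any subsequential diffusive limit of this coupling preserves inclusion.

(b) By the limit of Lemma 1, gaps are smallest when all particles start at zero. For this start, Baryshnikov [18] shows that $Y(t)/\sqrt t$ has the joint distribution of the largest eigenvalues $\lambda_1,\dots,\lambda_M$ of the leading principal submatrices $H_1,\dots,H_M$ of $H$. Here $H$ is Hermitian, with independent standard real Gaussian entries on the diagonal and standard complex Gaussian entries above it. The stated tail bound for $\|H\|$ is the standard one for this ensemble.

Restrict the positive semidefinite form $\lambda_{i+1}I-H_{i+1}$ to the span of the top eigenvector of $H_i$ and the new coordinate vector. Its determinant is nonnegative, so

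$$(\lambda_{i+1}-\lambda_i)(\lambda_{i+1}-H_{i+1,i+1})\ge|z_i|^2,$$

where $z_i$ is the component of the new column along that eigenvector. Given $H_i$, the variable $z_i$ is standard complex Gaussian. Hence the $\xi_i=|z_i|^2$ are i.i.d. unit exponentials. The second factor on the left is at most $2\|H\|$.

(c) Warren [19] shows that, for initial positions $x$, the density of $Y(1)$ on ordered vectors $y$ is

$$\det\big[\varphi^{(j-i)}(y_j-x_i)\big]_{i,j\le M};$$

see also [20, eq. (1.2)]. Here $\varphi$ is the standard normal density, and negative orders denote repeated integrals from $-\infty$.

At $y=(z,\dots,z)$, this determinant is the Wronskian of the analytic functions $\varphi^{(1-i)}(z-x_i)$. They are linearly independent, because their growth orders as $z\to\infty$ differ. The Wronskian is therefore nonzero for some $z$. It is positive there, being a limit of values of a density.

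By continuity, the density is bounded below near this diagonal point, uniformly for nearby $x$. The ordered vectors in this neighborhood with span at most $\eta$ have volume at least $c\eta^{M-1}$. Compactness of $\{0=x_1\le\dots\le x_M\le1\}$ completes the proof. ∎

### B. Proof of Lemma 10

Fix any $2q$ packets and arrange them, in order, into $q$ pairs. Take $2q$ consecutive blocks of $\ell=\lfloor n/(2q)\rfloor$ queues. For each shift $z\in\{0,\dots,q-1\}$, assign block $i+z$ to pair $i$. On that block, use the member of the pair whose walk has the larger increment.

For a fixed shift, the $q$ chosen increments are independent. After division by $\sqrt\ell$, they have mean at least $c$ and a uniformly bounded exponential moment. Their sum thus exceeds $c'q\sqrt\ell$ except with probability $e^{-c'q}$. Different shifts use disjoint service times, so all shifts fail with probability at most $e^{-c'q^2}$.

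There are at most $n^{Cq}$ choices of the packets. Hence w.o.p. every choice has a successful shift. Complete the corresponding route with the first packet before these blocks and the last packet after them. This changes the gain by $O_\prec(\sqrt n)$.

If all $2q$ packets are delivered, the route is admissible. The error in (3) is $O(q\Lambda)$. Both errors are negligible compared with $\sqrt{qn}$, which proves the lemma. ∎

## References

[1] P. Zou, O. Ozel, and S. Subramaniam. Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing. arXiv:1912.02692, 2019.

[2] S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE INFOCOM*, 2012.

[3] M. Costa, M. Codreanu, and A. Ephremides. On the age of information in status update systems with packet management. *IEEE Trans. Inf. Theory*, 62(4), 2016.

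[4] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka. A general formula for the stationary distribution of the age of information and its application to single-server queues. *IEEE Trans. Inf. Theory*, 65(12), 2019.

[5] R. Talak, S. Karaman, and E. Modiano. Can determinacy minimize age of information? arXiv:1810.04371, 2018.

[6] A. M. Bedewy, Y. Sun, and N. B. Shroff. The age of information in multihop networks. *IEEE/ACM Trans. Netw.*, 27(3), 2019.

[7] R. D. Yates. Age of information in a network of preemptive servers. arXiv:1803.07993, 2018.

[8] I. Koukoutsidis. Age of information in an overtake-free network of quasi-reversible queues. arXiv:2005.13788, 2020.

[9] C. Kam, J. P. Molnar, and S. Kompella. Age of information for queues in tandem. In *IEEE MILCOM*, 2018.

[10] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon. Peak age of information under tandem of queues. arXiv:2405.02705, 2024.

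[11] P. Momčilović and M. S. Squillante. Linear loss networks. *Queueing Systems*, 68, 2011.

[12] P. L. Krapivsky. Diffusion-limited aggregation processes with 3-particle elementary reactions. arXiv:cond-mat/9403041, 1994.

[13] L. Erdős, A. Knowles, and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, 14, 2013.

[14] P. W. Glynn and W. Whitt. Departures from many queues in series. *Ann. Appl. Probab.*, 1(4), 1991.

[15] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

[16] T. Bodineau and J. Martin. A universality property for last-passage percolation paths close to the axis. *Electron. Commun. Probab.*, 10, 2005.

[17] T. Mountford and B. Prabhakar. On the weak convergence of departures from an infinite series of ·/M/1 queues. *Ann. Appl. Probab.*, 5(1), 1995.

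[18] Yu. Baryshnikov. GUEs and queues. *Probab. Theory Relat. Fields*, 119, 2001.

[19] J. Warren. Dyson's Brownian motions, intertwining and interlacing. *Electron. J. Probab.*, 12, 2007.

[20] K. Johansson. A multi-dimensional Markov chain and the Meixner ensemble. arXiv:0707.0098, 2007.
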